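# The Price of Task Heterogeneity in Best-LLM Identification: Minimax Rates With and Without Seeing the Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of identifying the task-averaged best LLM from winner-only comparisons of $K$ models under a contextual multinomial logit model. Let $n$ be the smaller of the feature dimension and the number of models, $B$ the within-task utility range, and $\Delta$ the gap. Standard design arguments multiply $n$ by the curvature factor $e^B$. We show that this factor is paid only once: when the task is seen before the comparison is chosen, the minimax coefficient of $\log(1/\delta)$ is $\Theta((n+Ke^B)/\Delta^2)$. When the task is revealed only afterwards and the gap is small, $n$ is replaced by $nB$ for pairs and by $ne^{B(K-2)/(K-1)}$ for $K\ge3$. In this regime, seeing the task first improves the minimax cost by up to a factor of order $\log n$ for pairs, but $\sqrt n$ for triples. All constants are universal, and the bounds concern the exact Kullback–Leibler information. The proofs combine a non-quadratic Kiefer–Wolfowitz lemma, chains of closely matched comparisons, and a fixed-point choice of reference models.

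## 1 Introduction

A leaderboard often has to select one model for a mixture of tasks. Anonymous (2027) formulate this as pure exploration in a contextual multinomial logit (MNL) model. They describe its difficulty by a max–min design problem and solve that problem with a task-aware algorithm, MULTI-FW. They do not bound its value.

Averaging over tasks creates a specific obstacle. With one task, the serious candidates are closely matched, so their comparisons are informative. With several tasks, two models can be nearly tied on average and still differ by $B$ on every task. These large differences must be measured accurately, although a direct comparison carries only about $e^{-B}$ information about each. This raises the question we study:

*Must the exponential cost of lopsided comparisons be paid for every model or feature direction, and how much of it is avoided by seeing the task first?*

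We call a policy *task-aware* if it sees the task before choosing the comparison set, and *task-blind* if it learns the task afterwards. Both may adapt to past outcomes. For small gaps, the worst-case costs in units of $\Delta^{-2}\log(1/\delta)$ are as follows.

| Allocation | Worst-case cost |
|---|---|
| Fixed in advance | $\Omega(ne^B)$ |
| Adaptive, task-blind, $K\ge3$ | $\Theta(ne^{B(K-2)/(K-1)}+Ke^B)$ |
| Adaptive, task-blind, $K=2$ | $\Theta(nB+e^B)$ |
| Adaptive, task-aware | $\Theta(n+Ke^B)$ |

The upper bounds face three difficulties. First, a decision-changing alternative may be far from the truth on rare tasks, so a quadratic approximation is insufficient. Second, each set must contain $K$ distinct models, and one strong member can hide the others. Third, a task-blind design must find closely matched opponents without knowing which models are close on the current task.

Our contributions are threefold. (i) We prove a Kiefer–Wolfowitz lemma that controls all alternatives, near or far. (ii) We construct task-aware and task-blind designs attaining the rates above for arbitrary features and any number of tasks. (iii) We prove matching lower bounds. For larger gaps, the task-blind rate acquires a term $ne^B/\Delta$, which is necessary for every fixed $K$ and is missed by the Fisher approximation.

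## 2 Related Work and Our Distinctions

**Pure exploration with preference feedback.** For one task, Saha & Gopalan (2019) obtain the PAC rate $N\varepsilon^{-2}\log(1/\delta)$ for $N$ models, with no dependence on the utility range. With features, the bound of Gupta et al. (2021) multiplies the dimension by an inverse squared curvature. Jun et al. (2021) replace worst-case curvature by a Fisher design value plus a burn-in. That value can still be of order $de^B/\Delta^2$ in general transductive logistic problems. Lee & Oh (2026) develop MNL designs for identifying an assortment. The guarantee of Anonymous (2027) also contains an unevaluated design value. We evaluate its worst case and show that task averaging makes the curvature cost additive in the leading term.

**Heterogeneous populations.** Our two protocols are the proportional and agnostic modes of Russac et al. (2021), who study numerical rewards. They order the corresponding characteristic times, which coincide for equal-variance Gaussian rewards when the target and arrival distributions agree. Aiyer & Shao (2026) rank models by average Bradley–Terry utility from repeated comparisons in fresh contexts, treating the range as a constant. Li et al. (2026) study task-specific rankings under near-uniform sampling. To our knowledge, neither the additive rate nor the exponent $(K-2)/(K-1)$ has appeared before.

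**Techniques.** Grouping similar items and chaining the groups is familiar in MNL learning (Chierichetti et al., 2026), and paths arise in optimal Bradley–Terry designs (Kahle et al., 2021). Lemma 2 extends the determinant argument of Kiefer & Wolfowitz (1960). Its use of a log-concave measure to score coordinates is close to Jambulapati et al. (2023). Our reference distribution resembles the stable lotteries of Cheng et al. (2019). Proposition 1 is a routine version of the arguments of Chernoff (1959) and Garivier & Kaufmann (2016).

## 3 Problem Formulation

**Preference model.** We use the model of Anonymous (2027). There are $N$ models and $J$ tasks. Tasks arrive independently from a known distribution $p$ with full support, and $\mathbb E_j$ denotes averaging over $j\sim p$. Model $i$ has a known feature $x_{j,i}\in\mathbb R^d$ and utility $u_{j,i}=x_{j,i}^\top\theta$ on task $j$. The unknown $\theta$ lies in a known ball $\Theta$ centered at zero.

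Each round, the learner selects a set $S$ of $K$ distinct models, where $2\le K\le N$. It observes the winner $i\in S$, drawn with probability
$$\rho_{j,S,i}=\frac{e^{u_{j,i}}}{\sum_{k\in S}e^{u_{j,k}}}.$$
We write $\rho_i$ when $j$ and $S$ are clear. After a projection, we may assume that the differences $x_{j,i}-x_{j,k}$ span $\mathbb R^d$.

**Objective.** Let $\bar x_i=\mathbb E_jx_{j,i}$. The target is the unique maximizer $i^*$ of $\bar x_i^\top\theta$. A policy with stopping time $\tau_\delta$ is $\delta$-correct if, under every parameter in $\Theta$, it stops with a wrong answer with probability at most $\delta$.

**Instance parameters.** Let $n=\min\{d,N\}$. We assume that an integer $B\ge2$ and a number $\Delta\in(0,1/4]$ satisfy
$$|u_{j,i}-u_{j,k}|<B\quad\text{for all }j,i,k,\qquad (\bar x_{i^*}-\bar x_i)^\top\theta\ge\Delta\quad\text{for }i\ne i^*.$$
These conditions concern the true parameter only. Define
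$$\Gamma=\begin{cases}B,&K=2,\\ e^{B(K-2)/(K-1)},&K\ge3.\end{cases}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 4 Information-Theoretic Characterization and Comparison Geometry

**Characteristic times.** A design $w=(w_1,\dots,w_J)$ gives a distribution over $K$-sets for each task. Let $\mathcal W_{\rm aw}$ be the set of all designs and $\mathcal W_{\rm bl}$ the subset with $w_1=\dots=w_J$. Write $\mathrm{KL}_{j,S}(\theta,\lambda)$ for the divergence between the winner distributions under $\theta$ and $\lambda$, and set $\mathrm{KL}_w=\mathbb E_j\sum_Sw_{j,S}\mathrm{KL}_{j,S}$.

Let $\mathrm{Alt}(\theta)$ consist of the $\lambda\in\Theta$ under which some model strictly beats $i^*$ on average. For $\bullet\in\{{\rm aw},{\rm bl}\}$, define
$$T_\bullet(\theta)^{-1}=\max_{w\in\mathcal W_\bullet}\ \inf_{\lambda\in\mathrm{Alt}(\theta)}\mathrm{KL}_w(\theta,\lambda).$$

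**Proposition 1 (Sample complexity).** *In either protocol, every $\delta$-correct policy satisfies $\mathbb E\tau_\delta\ge T_\bullet(\theta)\log\frac1{4\delta}$. There is a $\delta$-correct policy, which is not given $B$ or $\Delta$, with $\limsup_{\delta\downarrow0}\mathbb E\tau_\delta/\log(1/\delta)\le8T_\bullet(\theta)$.*

**Comparison energy.** Let $\varphi(t)=e^{-|t|}-1+|t|$, which is quadratic near zero and linear at infinity. For a family $D=(D_j)$ of pseudometrics on $[N]$, define
$$\mathcal E_{j,S}(D)=\sum_{i,k\in S}\rho_i\rho_k\,\varphi(D_j(i,k)),\qquad \mathcal E_{j,w}=\sum_Sw_{j,S}\mathcal E_{j,S},\qquad \mathcal E_w=\mathbb E_j\mathcal E_{j,w}.$$
A perturbation $v\in\mathbb R^d$ induces the family $D^v_j(i,k)=|(x_{j,i}-x_{j,k})^\top v|$.

**Lemma 1 (Energy inequalities).** *For all $j,S,v,D$:*

1. *$\mathcal E_{j,S}(D^v)\le4\,\mathrm{KL}_{j,S}(\theta,\theta+v)$.*
2. *Some $c\in S$ satisfies $\sum_{i\in S}\rho_i\varphi(D_j(i,c))\le\mathcal E_{j,S}(D)$.*
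3. *For any family of disjoint pairs $\{i,k\}\subseteq S$, we have $\sum\min(\rho_i,\rho_k)\,\varphi(D_j(i,k))\le2\mathcal E_{j,S}(D)$.*

The dimension enters our upper bounds only through the next lemma. It bounds all low-energy perturbations by a single family of pseudometrics.

**Lemma 2 (Kiefer–Wolfowitz envelope).** *Fix either class $\mathcal W_\bullet$ and $\eta>0$. There are a design $w^0\in\mathcal W_\bullet$ and a family of pseudometrics $D^\star$ such that:*

1. *$\mathcal E_w(D^\star)\le32d\eta$ for every $w\in\mathcal W_\bullet$.*
2. *If $\mathcal E_{w^0}(D^v)\le\eta$, then $D^v_j\le D^\star_j$ for every $j$.*

## 5 Task-Aware and Task-Blind Allocation

**Task-aware design.** Divide each task's utilities into levels of width one. Comparisons within a level are balanced, and they tie every model to one of at most $K$ representatives of its level. This is the only step that depends on $n$. One chain of comparisons per task then connects the representatives, and only this step pays $e^B$.

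**Theorem 1 (Task-aware design).** *There is a universal $c>0$ such that, for every instance and $\varepsilon\in(0,1]$, some $w\in\mathcal W_{\rm aw}$ satisfies, for all $v\in\mathbb R^d$,*
$$\mathrm{KL}_w(\theta,\theta+v)\le\frac{c\,\varepsilon^2}{n+Ke^B}\quad\Longrightarrow\quad\mathbb E_j\max_{i,k}D^v_j(i,k)\le\varepsilon.$$

**Task-blind design.** The following example explains the exponent. Suppose each model independently fails on a fraction $a$ of tasks, losing about $B$ in utility. In a blindly chosen set, a failing model is informative if all its opponents also fail, or if it wins by chance. Measuring its failures therefore costs about
$$\frac{na}{a^{K-1}+e^{-B}}.$$
At $a\approx e^{-B/(K-1)}$, this is $ne^{B(K-2)/(K-1)}$. For pairs, the harder case spreads the models over all $B$ levels. The next theorem shows that, for small gaps, no instance has a larger cost per dimension.

**Theorem 2 (Task-blind design).** *There is a universal $c>0$ such that, for every instance and $\varepsilon\in(0,1]$, some $w\in\mathcal W_{\rm bl}$ satisfies, for all $v\in\mathbb R^d$,*
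$$\mathrm{KL}_w(\theta,\theta+v)\le\frac{c\,\varepsilon^2}{n\Gamma+Ke^B+ne^B\varepsilon}\quad\Longrightarrow\quad\max_{i,k}\mathbb E_jD^v_j(i,k)\le\varepsilon.$$

## 6 Minimax Guarantees

For $n,K\ge2$, let $\mathfrak T_\bullet$ be the supremum of $T_\bullet(\theta)$ over instances with comparison size $K$, $\min\{d,N\}\le n$, range below $B$, and gap at least $\Delta$. The number of tasks and the radius of $\Theta$ are unrestricted.

**Theorem 3 (Minimax rates).** *We have*
$$\mathfrak T_{\rm aw}\asymp\frac{n+Ke^B}{\Delta^2}.$$
*If $\Delta\le\Gamma e^{-B}/4$, then*
$$\mathfrak T_{\rm bl}\asymp\frac{n\Gamma+Ke^B}{\Delta^2}.$$
*For every $\Delta\le1/4$,*
$$\frac U{K^2}\lesssim\mathfrak T_{\rm bl}\lesssim U,\qquad U=\frac{n\Gamma+Ke^B}{\Delta^2}+\frac{ne^B}{\Delta}.$$

The task-aware lower bound uses at most two tasks and also holds for a learner that chooses the tasks. Control over arrivals therefore does not improve the minimax rate. Adapting to $\theta$ is essential: Appendix C.1 also shows that allocations fixed in advance can require $ne^B/\Delta^2$.

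**Value of seeing the task.** For small gaps, the ratio $\mathfrak T_{\rm bl}/\mathfrak T_{\rm aw}$ is of order $(n\Gamma+Ke^B)/(n+Ke^B)$. For $n\ge3K$, it is largest, up to constants, at $e^B\asymp n/K$. There it has order
$$\log n\quad(K=2),\qquad (n/K)^{(K-2)/(K-1)}\quad(K\ge3).$$

**Fisher geometry.** Let $V(w)$ be the Fisher information matrix of design $w$ at $\theta$.

**Corollary 1 (Directional variance).** *For every instance,*
$$\inf_{w\in\mathcal W_\bullet}\max_{i,k}\|\bar x_i-\bar x_k\|^2_{V(w)^{-1}}\lesssim\begin{cases}n+Ke^B,&\bullet={\rm aw},\\ n\Gamma+Ke^B,&\bullet={\rm bl}.\end{cases}$$

In particular, the Fisher characteristic time $T^*_{\mathcal D}$ in the guarantee for MULTI-FW is $O((n+Ke^B)/\Delta^2)$. The task-blind Fisher bound has no counterpart of the term $ne^B/\Delta$, so the quadratic approximation can greatly understate the true cost.

**Scope.** Our rates concern the coefficient of $\log(1/\delta)$. We do not optimize lower-order terms or computation. The small-gap task-blind lower bounds use many tasks, and the rate for a fixed small $J$ may be lower. For larger gaps, the dependence on $K$ is determined only within a factor $K^2$.

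## A Proofs for Section 4

### A.1 Proof of Proposition 1: Sample Complexity

**Lower bound.** Assume $\mathbb E\tau_\delta<\infty$, and let $N_{j,S}$ count the rounds with task $j$ and set $S$. The change-of-measure inequality (Kaufmann et al., 2016; for this model, Anonymous, 2027, Appendix A.1) states that
$$\sum_{j,S}\mathbb E[N_{j,S}]\,\mathrm{KL}_{j,S}(\theta,\lambda)\ge\log\frac1{4\delta}\qquad\text{for all }\lambda\in\mathrm{Alt}(\theta).$$
By Wald's identity, $w_{j,S}=\mathbb E[N_{j,S}]/(p_j\mathbb E\tau_\delta)$ is a design. For a task-blind policy, the current task is independent of the chosen set and of the decision to continue, so $w\in\mathcal W_{\rm bl}$. The lower bound follows.

**Policy.** In epoch $\ell=1,2,\dots$, compare $2^\ell$ uniformly random sets and compute the maximum likelihood estimate $\tilde\theta\in\Theta$ from these rounds. If its best model is unique, run $2^\ell$ further rounds from an optimal design $\tilde w\in\mathcal W_\bullet$ for $\tilde\theta$. Stop and output that model if these further rounds give
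$$L_\ell:=\inf_{\lambda\in\mathrm{Alt}(\tilde\theta)}\sum_t\log\frac{P_{\tilde\theta}(Y_t\mid j_t,S_t)}{P_\lambda(Y_t\mid j_t,S_t)}\ge\log\frac{2^\ell}\delta,$$
where $Y_t$ is the winner. If the proposed model is wrong, then $\theta\in\mathrm{Alt}(\tilde\theta)$. Given $\tilde\theta$, the likelihood ratio against $\theta$ has mean one. Markov's inequality bounds the total error by $\sum_\ell2^{-\ell}\delta=\delta$.

**Stopping time.** The model is identifiable and continuous on a compact set, so $\tilde\theta\to\theta$ in probability. The empirical law of $(j_t,S_t,Y_t)$ in the second half of the epoch therefore differs from its law under $(\tilde w,\tilde\theta)$ by $o_P(1)$. Log-likelihood ratios are uniformly bounded on $\Theta$, so $2^{-\ell}L_\ell=T_\bullet(\tilde\theta)^{-1}+o_P(1)$. Moreover, $T_\bullet^{-1}$ is continuous at $\theta$, because $\mathrm{Alt}$ is locally constant and $\mathrm{KL}_w$ is uniformly continuous in all its arguments. It is positive at $\theta$ by the upper bounds of Theorem 3, whose proof does not use this proposition.

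Fix $\zeta\in(0,1/2)$, and let $\ell_0$ be the first epoch with $2^{\ell_0}\ge(1+\zeta)T_\bullet(\theta)\log(1/\delta)$. For small $\delta$, each epoch $\ell\ge\ell_0$ fails to stop with probability at most $\zeta$, independently of earlier epochs. The first $\ell$ epochs use at most $2^{\ell+2}$ rounds. Hence $\mathbb E\tau_\delta\le2^{\ell_0+2}/(1-2\zeta)$. Letting $\delta\downarrow0$ and then $\zeta\downarrow0$ proves the claim. ∎

### A.2 Proof of Lemma 1: Energy Inequalities

The function $\varphi$ is even, convex, and increasing on $[0,\infty)$, and $\varphi(t)\le e^t-1-t$. The function $x\mapsto\varphi(\sqrt x)$ vanishes at zero and has decreasing derivative $(1-e^{-\sqrt x})/(2\sqrt x)$. It is therefore concave and subadditive, which gives
$$\varphi(at)\le a^2\varphi(t)\ \ (a\ge1),\qquad \varphi(t+s)+\varphi(t-s)\le2\varphi(t)+2\varphi(s).\tag{1}$$
Comparing derivatives shows that $(1-e^{-t})^2\le2\varphi(t)$ for $t\ge0$. Thus
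$$t\le\sqrt{2\varphi(t)}+\varphi(t).\tag{2}$$

For part 1, put $h_i=x_{j,i}^\top v$ and $a=\log\sum_{i\in S}\rho_ie^{h_i}$. Then
$$\mathrm{KL}_{j,S}(\theta,\theta+v)=\sum_i\rho_i\big(e^{h_i-a}-1-(h_i-a)\big)\ge\sum_i\rho_i\varphi(h_i-a).$$
Now apply $\varphi(h_i-h_k)\le2\varphi(h_i-a)+2\varphi(h_k-a)$.

Part 2 holds because the energy is the $\rho$-average over $c$ of the stated sum. For part 3, the triangle inequality and (1) bound each term by $2\rho_i\varphi(D_j(i,c))+2\rho_k\varphi(D_j(k,c))$. Sum over the disjoint pairs and use part 2. ∎

### A.3 Proof of Lemma 2: Kiefer–Wolfowitz Envelope

**Step 1: The design.** Set $F_w(v)=\mathcal E_w(D^v)/(2\eta)$ and $Z(w)=\int e^{-F_w(v)}dv$. The function $Z$ is lower semicontinuous by Fatou's lemma. It is finite at the uniform design because the differences span $\mathbb R^d$. Let $w^0$ minimize $Z$ over $\mathcal W_\bullet$. Write $F=F_{w^0}$, and let $G$ have density $e^{-F}/Z(w^0)$.

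**Step 2: Energy under other designs.** For $t\in(0,1)$, convexity gives $(1-t)F(v)\ge F((1-t)v)$. A change of variables yields $\mathbb Ee^{tF(G)}\le(1-t)^{-d}$. By Jensen's inequality and $t\downarrow0$, we obtain $\mathbb EF(G)\le d$.

For any $w\in\mathcal W_\bullet$, minimality gives
$$\mathbb E\,e^{t(F-F_w)(G)}=\frac{Z((1-t)w^0+tw)}{Z(w^0)}\ge1.$$
As $t\downarrow0$, the quantity $(e^{t(F-F_w)}-1)/t$ decreases to $F-F_w$. For $t\le1/2$, it is bounded above by the integrable function $2e^{F/2}$. Monotone convergence gives $\mathbb EF_w(G)\le\mathbb EF(G)\le d$.

Define $D_j^\star=4\,\mathbb E D^G_j$. By Jensen's inequality and (1),
$$\mathcal E_w(D^\star)\le16\,\mathbb E\,\mathcal E_w(D^G)\le32d\eta.$$
Taking $w$ uniform shows that $D^\star$ is finite.

**Step 3: Domination.** Suppose $F(v)\le1/2$. Since $F$ is even, (1) gives
$$\mathrm{KL}(G\,\|\,G+v)=\tfrac12\,\mathbb E\big[F(G+v)+F(G-v)-2F(G)\big]\le F(v)\le\tfrac12.$$
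By Pinsker's inequality, the two laws are within total variation distance $1/2$. For any $y$ with $a=y^\top v>0$, it follows that
$$\mathbb P(y^\top G+a\le a/2)\ge\mathbb P(y^\top G\le a/2)-\tfrac12.$$
Hence $\mathbb P(|y^\top G|\ge a/2)\ge1/2$, and $a\le4\,\mathbb E|y^\top G|$. Take $y=\pm(x_{j,i}-x_{j,k})$. ∎

## B Proofs for Section 5

### B.1 Preliminaries

The *level* of model $i$ on task $j$ is
$$b_j(i)=\big\lfloor\max_ku_{j,k}-u_{j,i}\big\rfloor\in\{0,\dots,B-1\}.$$
Larger indices correspond to weaker models. Put $s_b=\min\{b,B-1-b\}$, so that $B-s_b=\max\{b+1,B-b\}$.

In each proof, we fix $\eta$ and construct at most six designs, all independent of $v$. We show that the error is $\lesssim\varepsilon$ whenever $D^v$ has energy at most $\eta$ under each of them. By Lemma 1(1), this hypothesis holds if their equal mixture has divergence at most $\eta/24$. Replacing $\varepsilon$ by a small constant multiple then gives the theorem.

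**Lemma S1 (Few exceptions).** *Let $\chi\ge0$ be a function on the unordered pairs of a finite set. Suppose every family of $\lfloor K/2\rfloor$ disjoint pairs has total at most $Kt$. Then deleting at most $K-2$ elements leaves $\chi\le3t$ on all remaining pairs.*

*Proof.* Take a maximal matching of pairs with $\chi>3t$. It has fewer than $\lfloor K/2\rfloor$ pairs, since $3\lfloor K/2\rfloor\ge K$. Delete its endpoints. ∎

### B.2 Proof of Theorem 1: Task-Aware Design

Set $\eta=\varepsilon^2/(n+Ke^B)$. Call a level *large* if it has at least $K$ models. In a $K$-set within one level, every winning probability is at least $1/(eK)$.

**Step 1: Representatives.** We construct a design $w^0$ and sets $Z_j$. Each $Z_j$ contains exactly $K$ models from every large level and all models from the other levels. They will satisfy
$$\mathcal E_{w^0}(D^v)\le\eta\quad\Longrightarrow\quad\mathbb E_j\,\varphi\Big(\max_i\min_{k\in Z_j}D^v_j(i,k)\Big)\lesssim n\eta.\tag{3}$$

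Suppose $d<N$. Take $w^0$ and $D^\star$ from Lemma 2 for $\mathcal W_{\rm aw}$, and put $\Lambda_j=\max_S\mathcal E_{j,S}(D^\star)$. A task-aware design can choose the maximizing set on every task, so $\mathbb E_j\Lambda_j\le32d\eta$.

Any $\lfloor K/2\rfloor$ disjoint pairs in a large level extend to a $K$-set in that level. By Lemma 1(3), their values of $\varphi(D_j^\star)$ total at most $2eK\Lambda_j$. Lemma S1 removes at most $K-2$ models from the level and leaves $\varphi(D^\star_j)\le6e\Lambda_j$ on the rest. Put the removed models in $Z_j$, together with enough others from the level to reach $K$. Since $D^v\le D^\star$, (3) follows.

Suppose instead $d\ge N$. Choose the representatives arbitrarily, and fix one of them in each large level. A large level of size $a$ is covered by $\lceil(a-1)/(K-1)\rceil\le2a/K$ of its $K$-subsets containing that representative. Let $w^0_j$ be uniform on all these sets, or arbitrary if there is no large level. There are at most $2N/K$ sets. By Lemma 1(3), each model in a large level and its fixed representative satisfy $\varphi(D_j^v)\le4eN\,\mathcal E_{j,w^0}(D^v)$. This gives (3).

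**Step 2: A chain through the representatives.** We have $K\le|Z_j|\le KB$. Sort $Z_j$ by utility. Cover it by windows $S_1,S_2,\dots$ of $K$ consecutive models, each starting where the previous one ends. Shift the last window back if needed. There are at most $2B$ windows.

Let $g_l$ be the utility range of $S_l$. All ranges except the last sum to at most $B$. Since $g\mapsto e^{g/2}-1$ is superadditive,
$$L:=\sum_le^{g_l/2}\le2B+2e^{B/2}\le4e^{B/2}.$$
Let $w^1_j$ give $S_l$ weight $\pi_l=e^{g_l/2}/L$.

If $a_l$ is the $D^v_j$-diameter of $S_l$, then Lemma 1(3) gives $\varphi(a_l)\le2Ke^{g_l}\mathcal E_{j,S_l}(D^v)$. Consecutive windows intersect, so convexity and (1) yield
$$\varphi(\operatorname{diam}Z_j)\le\sum_l\pi_l\,\varphi(a_l/\pi_l)\le\sum_l\frac{\varphi(a_l)}{\pi_l}\le2KL^2\,\mathcal E_{j,w^1}(D^v).\tag{4}$$

**Step 3: Conclusion.** If both energies are at most $\eta$, then (1), (3) and (4) give
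$$\mathbb E_j\varphi\big(\max_{i,k}D^v_j(i,k)\big)\lesssim(n+Ke^B)\eta=\varepsilon^2.$$
Jensen's inequality and (2) complete the proof. ∎

### B.3 Proof of Theorem 2: Task-Blind Design

Set
$$\beta=\max\{\Gamma e^{-B},\ \varepsilon,\ K/N\},\qquad M=\lceil K/\beta\rceil,\qquad\eta=\frac{\varepsilon^2e^{-B}}{n\beta+K}.$$
Then $\beta\le1$ and $K\le M\le N$. Also $e^B(n\beta+K)\le n\Gamma+ne^B\varepsilon+2Ke^B$, so this value of $\eta$ suffices.

For a distribution $\nu$ on models, let $\nu_{j,b}$ be the mass of level $b$ on task $j$, and let $\nu^+_{j,b}=\sum_{b'\ge b}\nu_{j,b'}$. Define
$$\omega_{j,b}=\nu_{j,b}\,(\nu^+_{j,b}-\beta)_+^{K-2},\qquad f_{j,b}=\min\Big\{1,\ Ke^{-s_b},\ \frac{Ke^{-B}}{\omega_{j,b}}\Big\},$$
with $0^0=1$ and $1/0=\infty$. The function $f_{j,b}$ is continuous in $\nu$. Its three entries are the costs, in units of $e^B$, of the three cases in Step 5.

**Step 1: The average cost is small.** We claim that, for every $\nu$ and $j$,
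$$\sum_b\nu_{j,b}f_{j,b}\lesssim\beta.\tag{5}$$
For $K=2$, the sum is at most $2Be^{-B}\le2\beta$.

Let $K\ge3$. The levels with $\nu^+_{j,b}\le5\beta$ have total mass at most $5\beta$. For any other level, put $y=\nu^+_{j,b}/\beta-1>4$. Since $\nu_{j,b}\le2y\beta$ and $e^{-B}\le\beta^{K-1}$,
$$\nu_{j,b}f_{j,b}\le K\beta\min\{2ye^{-s_b},\ y^{-(K-2)}\}.$$
Bound the minimum by the geometric mean with weights $1/4$ and $3/4$. This gives
$$\nu_{j,b}f_{j,b}\le2K\beta\,y^{-(K-2)/2}e^{-s_b/4}\le3\beta e^{-s_b/4}.$$
Summing over $b$ proves (5).

**Step 2: Reference distributions.** Let $\Phi$ be a continuous vector field on a nonempty compact convex set. Brouwer's theorem gives a fixed point $\nu$ of the projection of $\nu+\Phi(\nu)$ onto that set. It satisfies
$$\langle\Phi(\nu),\nu'\rangle\le\langle\Phi(\nu),\nu\rangle\quad\text{for every }\nu'\text{ in the set}.\tag{6}$$

First apply (6) to the distributions with all atoms at most $1/M$, taking $\Phi_i=\mathbb E_jf_{j,b_j(i)}$. Fix the resulting $\nu$, and put $m_i=\beta+\Phi_i(\nu)\in[\beta,2]$. By (5) and (6), the $M$ largest $m_i$ have average $\lesssim\beta$. Let $A$ consist of these $M$ models if $d<N$, and let $A=[N]$ otherwise. Since $\beta M\le2K$,
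$$\sum_{i\in A}m_i\lesssim n\beta+K,\qquad m_i\lesssim\beta\quad(i\notin A).\tag{7}$$

Next apply (6) on the full simplex to
$$\Psi_i(\mu)=\mathbb E_j\frac{e^{-s_b}}{\mu_{j,b}+\beta e^{-s_b}},\qquad b=b_j(i).$$
We always have $\langle\Psi(\mu),\mu\rangle\le\sum_be^{-s_b}\le4$. Hence some distribution $\mu$ satisfies
$$\Psi_i(\mu)\le4\quad\text{for every }i.\tag{8}$$

**Step 3: Comparing one model with the references.** Let $R$ consist of $K-1$ independent draws from $\nu$, conditioned on being distinct. This event has positive probability because $M\ge K$. Let $\sigma_i$ be the task-blind design that plays $R\cup\{i\}$, adding the lowest-numbered unused model if $i\in R$.

Fix $v$ and write $D=D^v$. Let $r_j(i)$ be the expected $D_j$-distance from $i$ to the MNL winner of $R$ on task $j$. The triangle inequality gives
$$D_j(i,k)\le r_j(i)+r_j(k),\qquad r_j(i)\le D_j(i,k)+r_j(k).$$
It therefore suffices to prove $\mathbb E_jr_j(i)\lesssim\varepsilon$ for every $i$.

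Let $b=b_j(i)$. When $\nu_{j,b}>0$, let $\ell_j(i)$ be the $\nu$-average distance from $i$ to the models in its level. We claim that
$$\varphi(r_j(i))\le4Ke^{B-s_b}\,\mathcal E_{j,\sigma_i}(D),\tag{9}$$
$$\varphi(\ell_j(i))\le\frac{e^2K}{\omega_{j,b}}\,\mathcal E_{j,\sigma_i}(D)\qquad\text{if }\omega_{j,b}>0.\tag{10}$$

For (9), fix $R$ and the played set $S$. We have $\rho_i\ge e^{-(b+1)}/K$. The total winning probability $\rho(R)$ is at least $\rho_i$ if $i\in R$, and at least $e^{-(B-b)}/2$ otherwise. Thus both $\rho_i$ and $\rho(R)$ are at least $e^{-(B-s_b)}/K$. Passing through the point $c$ of Lemma 1(2),
$$\sum_{k\in R}\frac{\rho_k}{\rho(R)}\varphi(D_j(i,k))\le2\Big(\frac1{\rho_i}+\frac1{\rho(R)}\Big)\mathcal E_{j,S}(D).$$
The weights on the left are the winner distribution of $R$. Averaging over $R$ and applying Jensen's inequality gives (9).

For (10), fix $k\ne i$ in level $b$. Consider the event that $R$ contains $k$, omits $i$, and uses only levels $b'\ge b$. Each draw other than $k$ must avoid fewer than $K$ models, whose mass is at most $K/M\le\beta$. Conditioning on distinctness only increases the probability, so it is at least
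$$(K-1)\,\nu_k\,(\nu^+_{j,b}-\beta)_+^{K-2}.$$
On this event, $\rho_i$ and $\rho_k$ are at least $1/(eK)$. Sum the contributions of $(i,k)$ and $(k,i)$ to the energy over all such $k$. Then $2(K-1)\ge K$ and Jensen's inequality give (10).

**Step 4: The designs.** We choose a pivot model $o$ and at most four designs whose energy bounds imply, for every $i$,
$$e^B\mathcal E_{\sigma_i}(D)\lesssim\frac{\varepsilon^2}{m_i},\qquad \mathbb E_j\varphi(D_j(i,o))\lesssim\frac{\varepsilon^2}{m_i}.\tag{11}$$
We use throughout that every winning probability is at least $e^{-B}/K$.

*Models outside $A$.* If $d\ge N$, there are none, and we choose $o$ arbitrarily. Otherwise $n=d$. Include the design $w^0$ of Lemma 2 for $\mathcal W_{\rm bl}$. Then $D\le D^\star$, and
$$e^B\mathcal E_w(D^\star)\le32\varepsilon^2/\beta\quad\text{for all }w\in\mathcal W_{\rm bl}.$$
Together with (7), this proves the first bound in (11) for $i\notin A$.

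Put $\chi(i,k)=\mathbb E_j\varphi(D^\star_j(i,k))$. Apply the last display to designs that play a single set. By Lemma 1(3), any $\lfloor K/2\rfloor$ disjoint pairs have total $\chi$ at most $64K\varepsilon^2/\beta$. Lemma S1 gives a set $Z$ with $|Z|\le K-2$, outside which $\chi\lesssim\varepsilon^2/\beta$. Choose $o\notin Z$. This proves the second bound for $i\notin A\cup Z$.

Also include a design that always plays one set containing $Z\cup\{o\}$. For $i\in Z$, Lemma 1(3) gives $\mathbb E_j\varphi(D_j(i,o))\le2Ke^B\eta\le2\varepsilon^2$. This suffices because $m_i\le2$.

*Models in $A$.* Write $m_A=\sum_{i\in A}m_i$. Include the design $\sum_{i\in A}(m_i/m_A)\sigma_i$. It gives $\mathcal E_{\sigma_i}(D)\le\eta m_A/m_i$, which is the first bound in (11) by (7).

For $i\in A\setminus\{o\}$, put $\pi_i=Km_i/(2\max\{K,m_A\})$. These numbers are at most one and sum to at most $K-1$. Every vector in $[0,1]^{N-1}$ with sum $K-1$ is a mixture of indicators of $(K-1)$-sets. Hence some design always contains $o$ and contains each such $i$ with probability at least $\pi_i$. Include this design. By Lemma 1(3) and (7),
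$$\mathbb E_j\varphi(D_j(i,o))\le2Ke^B\eta/\pi_i\lesssim\varepsilon^2/m_i.$$
This completes (11).

*Two further designs.* Include $\sigma_o$ and $\sigma_\mu=\sum_k\mu_k\sigma_k$. Since $Ke^B\eta\le\varepsilon^2$, (9) and (2) give
$$\mathbb E_jr_j(o)\lesssim\varepsilon,\qquad Ke^B\mathcal E_{\sigma_\mu}(D)\le\varepsilon^2.\tag{12}$$
None of the six designs depends on $v$.

**Step 5: Averaging over tasks.** Suppose nonnegative variables satisfy $\varphi(X)\lesssim GY$ and $G\le1$, and let $m\ge\varepsilon$. By (2) and Cauchy–Schwarz,
$$\mathbb EG\lesssim m,\quad\mathbb EY\lesssim\varepsilon^2/m\quad\Longrightarrow\quad\mathbb EX\lesssim\sqrt{\mathbb EG\,\mathbb EY}+\mathbb EY\lesssim\varepsilon.\tag{13}$$
Fix $i$, write $b=b_j(i)$, and split the tasks into three cases. In each application of (13), we set $X=G=0$ outside the case. Note that $m_i\ge\beta\ge\varepsilon$.

*Case 1: $f_{j,b}=1$ or $\mu_{j,b}<\beta e^{-s_b}$.* By the definition of $m_i$ and (8), these tasks have probability at most $m_i+8\beta\lesssim m_i$. Use $r_j(i)\le D_j(i,o)+r_j(o)$. The second term is controlled by (12). The first is controlled by (11) and (13), with $G=1$, $Y=\varphi(D_j(i,o))$ and $m=m_i$.

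*Case 2: Case 1 fails and $f_{j,b}=Ke^{-s_b}$.* By (9), $\varphi(r_j(i))\le4f_{j,b}\,e^B\mathcal E_{j,\sigma_i}(D)$. Apply (11) and (13) with $G=f_{j,b}$, $Y=e^B\mathcal E_{j,\sigma_i}(D)$ and $m=m_i$.

*Case 3: the remaining tasks.* Here $K/\omega_{j,b}=f_{j,b}e^B\le Ke^{B-s_b}$ and $\mu_{j,b}\ge\beta e^{-s_b}$. Choose a model $k$ in level $b$ with
$$\mathcal E_{j,\sigma_k}(D)\le\mathcal E_{j,\sigma_\mu}(D)/\mu_{j,b}.$$
By the triangle inequality, $r_j(i)\le\ell_j(i)+\ell_j(k)+r_j(k)$. The term $\ell_j(i)$ is handled as in Case 2, using (10). For the other two terms, (9) and (10) give
$$\varphi\big(\ell_j(k)+r_j(k)\big)\lesssim\frac{\beta e^{-s_b}}{\mu_{j,b}}\cdot\frac{Ke^B\mathcal E_{j,\sigma_\mu}(D)}{\beta}.$$
On these tasks the first factor is at most one, and its expectation over them is at most $8\beta$ by (8). The second has expectation at most $\varepsilon^2/\beta$ by (12). Apply (13) with $m=\beta$.

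Adding the three cases gives $\mathbb E_jr_j(i)\lesssim\varepsilon$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 3: Minimax Rates

**Upper bounds.** If $\theta+v\in\mathrm{Alt}(\theta)$, then some $i$ satisfies $\mathbb E_jD^v_j(i,i^*)>\Delta$. Apply Theorems 1 and 2 with $\varepsilon=\Delta$. When $\Delta\le\Gamma e^{-B}/4$, the term $ne^B/\Delta$ is at most $n\Gamma/\Delta^2$.

**A common construction.** Number the models $0,\dots,N-1$, and call $1,\dots,m$ the challengers, where $m\le n-1$. Each task specifies losses $z_i\in[0,B-1]$ and marks $\xi_i\in\{0,1\}$. All losses have the same mean, and all challengers' marks have the same mean $a>0$. Put
$$u_i=-z_i+\Delta\mathbf 1\{i=0\}.$$
Give challenger $i$ the feature $(u_i,\xi_ie_i)\in\mathbb R^{1+m}$ and every other model the feature $(u_i,0)$. With $\theta=(1,0)$, the range is below $B$ and model $0$ is best with gap $\Delta$.

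For $t=2\Delta/a$, the parameter $\lambda^i=(1,te_i)$ makes challenger $i$ best. Choose $\Theta$ to contain $\theta$ and all $\lambda^i$. Reciprocal rescaling of features and parameters makes all feature norms at most one without changing any utility.

The divergence $\mathrm{KL}_{j,S}(\theta,\lambda^i)$ vanishes unless $i\in S$ and $\xi_i=1$. In that case it equals
$$\log(1-\rho_i+\rho_ie^t)-\rho_it\le\begin{cases}2\rho_i(1-\rho_i)t^2,&t\le1,\\ (1-\rho_i)t,&\text{any }t>0.\end{cases}$$
The first bound holds because the second derivative in $t$ is at most $e\rho_i(1-\rho_i)$ on $[0,1]$. In each construction, we bound the infimum over alternatives by the average over the $m$ challengers.

**(a) Dimension cost.** Use one task, $N=\max\{n,K\}$, $m=n-1$, $z_i=0$ and $\xi_i=1$. For every set, the divergences sum to at most $8\Delta^2$. Hence $T_{\rm aw}\gtrsim n/\Delta^2$.

**(b) Range cost.** Use $N=K$, $m=1$ and two equally likely tasks. On the first, the challenger is marked and has loss $B-1$, while all others have loss zero. On the second, the losses are reversed and there is no mark. Then $t=4\Delta\le1$, and the marked challenger wins with probability at most $e^{1-B}/(K-1)$. Hence $T_{\rm aw}\gtrsim Ke^B/\Delta^2$.

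These divergence bounds hold for every task–set pair, so they also apply when the learner chooses tasks. They prove the task-aware claim. Since $T_{\rm bl}\ge T_{\rm aw}$, (b) also proves the task-blind claims when $n<K$.

Assume now $n\ge K$, and take $N=n$ and $m=n-1$. For a task-blind design, it suffices to bound the task-averaged divergence of each fixed set.

**(c) Pairs.** For $K=2$, let the $z_i$ be independent and uniform on $\{0,\dots,B-1\}$, and let $\xi_i=1$. For a fixed pair $\{i,k\}$,
$$\mathbb E[\rho_i(1-\rho_i)]\le\mathbb E\,e^{\Delta-|z_i-z_k|}\lesssim1/B.$$
Hence $T_{\rm bl}\gtrsim nB/\Delta^2$.

**(d) Independent failures.** For $K\ge3$, let the marks of all models be independent Bernoulli variables with mean $a=\frac12e^{-B/(K-1)}$, and let $z_i=(B-1)\xi_i$. If $\Delta\le\Gamma e^{-B}/4$, then $t\le1$.

Let $X\sim\mathrm{Bin}(K,a)$ count the marked members of a fixed set. Their total winning probability is at most
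$$\mathbf 1\{X=K\}+2e^{2-B}\frac X{K-X+1}.$$
The identity $\binom Kx\frac x{K-x+1}=\binom K{x-1}$ gives $\mathbb E\frac X{K-X+1}\le\frac a{1-a}$. The expected total is therefore $\lesssim a^K+ae^{-B}\lesssim ae^{-B}$. Consequently,
$$T_{\rm bl}^{-1}\lesssim\frac{t^2ae^{-B}}n\asymp\frac{\Delta^2}{n\Gamma}.$$

**(e) Specialists.** Use $n$ equally likely tasks, one for each model. On task $j$, model $j$ is marked and has loss zero. All others are unmarked and have loss $B-1$. Then $t=2n\Delta$, and a marked model has $1-\rho_i\le Ke^{2-B}$. For a fixed set, the task-averaged divergences sum to at most
$$\frac Kn\cdot Ke^{2-B}\cdot2n\Delta.$$
Hence $T_{\rm bl}\gtrsim ne^B/(K^2\Delta)$. This is the only construction whose alternatives can move a utility by more than one.

**Conclusion.** If $\Delta\le\Gamma e^{-B}/4$, then (b) together with (c) or (d) gives $\mathfrak T_{\rm bl}\gtrsim U$. Otherwise $n\Gamma/\Delta^2\le4ne^B/\Delta$, and (b) and (e) give $\mathfrak T_{\rm bl}\gtrsim U/K^2$. ∎

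**Allocations fixed in advance.** Take two equally likely tasks and a separate coordinate for each task–model pair, so that $n=N$. Any design chosen independently of $\theta$ includes some model on the first task with probability at most $K/N$. Assign utilities as in (b), now with $N$ models and with that model as the challenger. The design then collects divergence $\lesssim\Delta^2e^{-B}/N$ per round against the alternative. This proves the first row of the table in Section 1.

### C.2 Proof of Corollary 1: Directional Variance

Let $\Lambda$ be the right side of the claimed bound. Take the designs $w_\varepsilon$ from Theorem 1 or 2, and let $w$ be a limit along a sequence $\varepsilon\downarrow0$. For each fixed $v$,
$$\varepsilon^{-2}\,\mathrm{KL}_{w_\varepsilon}(\theta,\theta+\varepsilon v)\to\tfrac12v^\top V(w)v.$$
Thus $v^\top V(w)v<2c/\Lambda$ implies $|(\bar x_i-\bar x_k)^\top v|\le1$ for all $i,k$.

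Mix $w$ equally with the uniform design. The resulting Fisher matrix is positive definite and at least $V(w)/2$. By duality of the associated norms, every directional variance is at most $\Lambda/c$. ∎
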